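# On approximating multi-type railway line planning problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost-optimal line plan selects train lines of several types, with a capacity for each, so that all passengers can be carried along their prescribed routes. We consider the model with $T$ nested halting patterns. We assume that the line pool is consistent: two lines of one type that pass the same two stations use the same tracks between them, as unique shortest paths do. For networks of treewidth $k$ we give a deterministic polynomial-time algorithm with approximation ratio $O(T^2\log(2Tk))$, for arbitrary demands, capacities and costs. A class of valid inequalities, introduced here, bounds the integrality gap by the same factor. Combined with a recent hardness result for covering points by lines, this gives a dichotomy. If $\mathrm P\ne\mathrm{NP}$, then for fixed $T$ and consistent pools, a minor-closed class of networks admits a constant approximation ratio exactly when its treewidth is bounded.

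*Keywords:* Integer programming; Approximation algorithms; Railway transportation; Treewidth

## 1. Introduction

The line plan of a railway operator determines much of its operating cost. In the cost model of Claessens et al. [7], lines are selected from a pool and are given a frequency and a train length. Goossens et al. [10] extended this model to several types of trains, such as Regional, Interregional and Intercity, where passengers may be moved from a faster type to a slower one. Planning the types together saved between 15.7% and 21.8% on their instances, compared with splitting the passengers over the types in advance. Their largest instance, however, was not solved to optimality, and they proposed branch-and-cut as the next step. This leaves two questions. On which networks can a provably good integrated plan be found efficiently? And which cutting planes give a provably good lower bound?

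The closest earlier guarantees apply to a single type. On a path, constant ratios are due to Bar-Noy et al. [2] and, with a choice of capacities, to Fielbaum et al. [9]. On trees, with one capacity per line, a constant ratio follows from Chakrabarty et al. [4] and Chan et al. [5]. Torres et al. [17] classify the exact complexity of line planning on paths and trees, and Heinrich et al. [12] study the problem without a pool. With several types, the constraints become submodular covering constraints. The general results for these lose a factor that is logarithmic in the demand or in the number of constraints [6,19]. To our knowledge, no ratio independent of the size of the instance was known for two types on a tree, or for one type on networks of treewidth two.

We answer both questions for a fixed number $T$ of types and *consistent* pools. In such a pool, two lines of the same type never take different routes between the same two stations. On a network of treewidth $k$, we obtain the ratio $O(T^2\log(2Tk))$, both as an approximation guarantee and as a bound on an integrality gap (Theorem 4.9). The running time is polynomial even if $T$ and $k$ are part of the input. Treewidth is a natural parameter here: the networks in [10] are a path and two graphs with only 2 and 17 more tracks than a spanning tree.

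Known hardness results show that this theorem reaches the limit in two respects. For fixed $T$, the order $\log k$ is optimal under a standard complexity assumption. Moreover, unless $\mathrm P=\mathrm{NP}$, no minor-closed class of unbounded treewidth admits a constant ratio.

We use several existing ideas. Our inequalities combine the capacity-subset constraints of [10] with the truncation found in knapsack-cover inequalities [3] and in Wolsey's formulation of submodular covering [19]. The interplay of rounding and separation follows Carr et al. [3]. The last rounding step adapts the quasi-uniform sampling of Varadarajan [18] and Chan et al. [5], which Bansal and Pruhs [1] extended to multi-cover. The main new ingredients are a reduction that removes both the capacities and the interaction between the types, and a linear bound on the number of ways in which type edges can be shared by lines.

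Section 2 describes the model, and Section 3 the valid inequalities. In Section 4 we develop the algorithm. Section 5 contains the lower bounds and the dichotomy.

## 2. Modelling

### 2.1. The multi-type line planning problem

We recall the problem MLPP of [10]. The track graph $G=(V,E)$ is simple, and each station has a type in $\{1,\dots,T\}$. A *type edge* $f$ of type $t$ has as its route $R(f)$ a simple path whose two ends have type at least $t$ and whose inner stations have type less than $t$.

The input lists a set $E^T$ of type edges, which contains the tracks as its edges of type 1. Cutting a listed edge of type $t>1$ at the stations of type at least $t-1$ gives listed edges of type $t-1$. A *parent* of an edge $f$ of type $t$ is a listed edge $g$ of type $t+1$ with $R(f)\subseteq R(g)$. We then write $g\to f$.

A line $l$ of type $t$ is a simple path whose ends have type at least $t$. It halts at all of its stations of type at least $t$. Its halts cut it into listed edges of type $t$, which it *uses*. We write $l\to f$ if $l$ uses $f$.

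Each line $l$ in the pool has a list $N_l$ of *configurations*, for instance all pairs of a frequency and a train length. Configuration $i$ has capacity $c_i$ and cost $w_i$, which are arbitrary non-negative integers. Let $N$ be the disjoint union of these lists. A line plan is a set $A\subseteq N$ with at most one configuration per line. Its cost is $w(A)=\sum_{i\in A}w_i$, and $u_l(A)$ denotes the capacity that it gives to line $l$.

Each type edge $f$ has an integer demand $H_f\ge0$, the number of passengers whose best path contains $f$. Passengers who do not fit on $f$ move to the underlying edges of the next lower type. Starting at type $T$, define the *overflow*

$$y_f(A)=\Big(H_f+\sum_{g\to f}y_g(A)-\sum_{l\to f}u_l(A)\Big)^+ . \tag{1}$$

The plan is *feasible* if $y_e(A)=0$ for every track $e$. Since (1) gives the smallest possible values of the rerouting variables, this is the formulation $\mathrm{IP}_{XY}$ of [10]. It is shown there to be equivalent to a multi-commodity flow model and to the capacity-subset formulation $\mathrm{IP}_X$.

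MLPP asks for a feasible plan of minimum cost. We assume that a feasible plan exists, and denote the minimum by OPT.

### 2.2. Definitions and notation

A family of paths is *consistent* if any two members that both contain vertices $u$ and $v$ have the same subpath between $u$ and $v$. A pool is consistent if, for each type, the lines of that type form a consistent family. This holds for every pool on a tree. It also holds if the lines are unique shortest paths, where each type may have its own track lengths.

It is convenient to allow arbitrary sets $A\subseteq N$, with $u_l(A)=\max\{c_i:i\in A\cap N_l\}$. A maximum over the empty set is zero. Keeping only a largest configuration of each line turns a feasible set into a feasible plan at no extra cost.

For $x\in\mathbb R^N$ and $X\subseteq N$ we write $x(X)=\sum_{i\in X}x_i$. Minima and positive parts of vectors are taken componentwise.

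For an edge $f$ of type $t$, let $N(f)$ be the set of configurations of the lines of type at least $t$ that contain $R(f)$. Such a line either uses $f$, or has a higher type and contains the route of exactly one parent of $f$. Hence the sets

$$N_l\quad(l\to f)\qquad\text{and}\qquad N(g)\quad(g\to f)$$

partition $N(f)$. We call them the *blocks* of $f$.

Finally, recall that in a tree decomposition every edge lies in some bag, and the nodes whose bags meet a given connected subgraph form a subtree. A graph has treewidth at most $k$ if it has such a decomposition with bags of size at most $k+1$. We always take $k\ge1$.

## 3. Strengthening the formulation

Cutting planes derived from single rows of $\mathrm{IP}_X$ do not give a bounded gap, even for two types on a tree.

**Example 3.1.** Take a star with a centre of type 1 and leaves $v_0,\dots,v_n$ of type 2, where $n$ is even. For each $j\ge1$, one passenger travels from $v_0$ to $v_j$. There is a type 2 line from $v_0$ to $v_j$ with capacity $n$, cost 1 and variable $x_j$. Every track also carries a free type 1 line. Its capacity is $n/2$ on the track $e$ at $v_0$, and 1 elsewhere. Clearly $\mathrm{OPT}=n/2$.

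With the free lines selected, the only rows of $\mathrm{IP}_X$ that matter are

$$n/2+n\sum_{j\in J}x_j\ge |J|\qquad(|J|>n/2).$$

The convex hull of the binary solutions of such a row is given by $\sum_{j\in J}x_j\ge1$ and the bounds. The point with all $x_j=2/n$ lies in each of these hulls, and its cost is 2.

The remedy is to truncate capacities at every level of the hierarchy. Choose an integer $b_l\ge0$ for each line. Let $r^l\in\mathbb Z^N$ have entries $(c_i-b_l)^+$ on $N_l$ and zero elsewhere, and put

$$h_f=H_f-\sum_{l\to f}b_l .$$

Next, choose $S\subseteq E^T$. For $f\notin S$, put $D_f=0$ and $a^f=0$. For $f\in S$, in order of decreasing type, put

$$D_f=h_f+\sum_{g\to f}D_g,\qquad \hat a^f=\sum_{l\to f}r^l+\sum_{g\to f}a^g,\qquad a^f=\min(\hat a^f,D_f). \tag{2}$$

If $D_f>0$ for all $f\in S$, then for every track $e\in S$ we call

$$a^e\cdot x\ \ge\ D_e \tag{3}$$

a *nested cover inequality*. In Example 3.1, let $b_l$ be the capacity of $l$ for the free lines and zero otherwise, and let $S$ consist of $e$ and its parents. Then (3) reads $\sum_jx_j\ge n/2$.

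**Lemma 3.2.** *The incidence vector of every feasible plan satisfies all nested cover inequalities.*

**Proof.** We show that $y_f(A)\ge D_f-a^f(A)$, by downward induction on the type of $f$. This is trivial for $f\notin S$. For $f\in S$, the induction hypothesis and $u_l(A)\le b_l+r^l(A)$ give $y_f(A)\ge D_f-\hat a^f(A)$. If $a^f$ and $\hat a^f$ agree on $A$, we are done. Otherwise $a^f(A)\ge D_f$, and the claim follows from $y_f(A)\ge0$. For a track $e$ we have $y_e(A)=0$, which gives (3). □

Let $z_{\mathrm{NC}}$ be the minimum of $w\cdot x$ over all $x\in[0,1]^N$ that satisfy the nested cover inequalities. By the lemma, $z_{\mathrm{NC}}\le\mathrm{OPT}$.

## 4. The approximation algorithm

Fix a rational point $x\in[0,1]^N$. We will either find a nested cover inequality that $x$ violates, or round $x$ to a feasible plan.

### 4.1. From capacities to targets

Put $\theta=1/(4T)$. The *level* of a non-negative vector $v\in\mathbb Z^N$ is the largest integer $s\ge1$ with $x(\{i:v_i\ge s\})\ge\theta$, or zero if there is no such $s$.

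For each line $l$, let $b_l$ be the level of the vector with entries $c_i$ on $N_l$ and zero elsewhere. Define $r^l$ and $h_f$ as in Section 3. For each $l$ with $b_l>0$, select a cheapest configuration of capacity at least $b_l$. It costs at most $\theta^{-1}\sum_{i\in N_l}w_ix_i$. The set $A_0$ of selected configurations therefore satisfies

$$w(A_0)\le4T\,w\cdot x. \tag{4}$$

Now process the type edges in order of decreasing type. For an edge $f$, put

$$v^f=\sum_{l\to f}r^l+\sum_{g\to f}r^g,$$

and let $b_f$ be the level of $v^f$. For $1\le s\le b_f$, put

$$X_{f,s}=\{i:v^f_i\ge s\},\qquad q_{f,s}=\lceil 2x(X_{f,s})\rceil .$$

Finally, put

$$Q_f=\sum_{s=1}^{b_f}q_{f,s},\qquad d_f=\Big(h_f+\sum_{g\to f}d_g-Q_f\Big)^+,\qquad r^f=\min\big((v^f-b_f)^+,\,d_f\big). \tag{5}$$

Informally, we commit to removing $Q_f$ further passengers at $f$, which leaves an overflow of at most $d_f$. The entry $r^f_i$ is the additional reduction that configuration $i$ can still provide.

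By induction, $v^f$ and $r^f$ are supported on $N(f)$, and the summands of $v^f$ are supported on different blocks. By the definition of the level, the support of each $r^l$ and each $r^g$ has $x$-value less than $\theta$. Thus

$$x(X_{f,s}\cap B)<\theta\qquad\text{for every block $B$ of $f$.} \tag{6}$$

For a given $f$ there are at most $|N|$ different sets $X_{f,s}$. All these quantities can therefore be computed in polynomial time. We *accept* $x$ if $d_e=0$ for every track $e$.

**Lemma 4.1 (Separation).** *If $d_e>0$ for a track $e$, then $x$ violates the nested cover inequality for $e$ that is defined by the numbers $b_l$ and the set $S=\{f:d_f>0\}$.*

**Proof.** Let $\Delta_f=D_f-d_f$. For $f\notin S$ we have $\Delta_f=0$ and $a^f=r^f=0$. For $f\in S$, (2) and (5) give

$$\Delta_f=Q_f+\sum_{g\to f}\Delta_g\ge0 .$$

In particular $D_f>0$ on $S$, as required. We claim that every edge $f$ of type $t$ satisfies

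$$a^f\ge r^f\qquad\text{and}\qquad x\cdot(a^f-r^f)\le\big(\tfrac12+(T-t+1)\theta\big)\Delta_f . \tag{7}$$

This is trivial outside $S$. Let $f\in S$, and assume (7) for its parents. Then

$$\hat a^f-v^f=\sum_{g\to f}(a^g-r^g)\ge0,$$

and so $a^f\ge\min(v^f,d_f)\ge r^f$. Furthermore, for every $i$,

$$
\begin{aligned}
a^f_i&\le(\hat a^f_i-v^f_i)+\min(v^f_i,\,d_f+\Delta_f)\\
&\le(\hat a^f_i-v^f_i)+\min(v^f_i,b_f)+r^f_i+\Delta_f\,\mathbf 1[v^f_i>b_f].
\end{aligned}
$$

We multiply by $x_i$ and sum over $i$. Note that

$$\sum_ix_i\min(v^f_i,b_f)=\sum_{s=1}^{b_f}x(X_{f,s})\le Q_f/2,$$

and that the set $\{i:v^f_i>b_f\}$ has $x$-value less than $\theta$. Therefore

$$x\cdot(a^f-r^f)\le\big(\tfrac12+(T-t)\theta\big)\sum_{g\to f}\Delta_g+\tfrac12Q_f+\theta\Delta_f ,$$

which implies (7).

For the track $e$ we also have $x\cdot r^e\le\theta d_e$. Hence $x\cdot a^e\le\frac34\Delta_e+\theta d_e<D_e$. □

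For an accepted point, the rounding can be done for each type separately. Let $N^\tau$ be the set of configurations of the lines of type $\tau$. A *target* of type $\tau$ and *order* $q\ge1$ is a set $X$ that is obtained from some $X_{f,s}\cap N^\tau$ by deleting fewer than $q$ blocks of $f$, and that satisfies

$$x(X)\ge \frac{q}{12T^2}. \tag{8}$$

**Lemma 4.2 (Type Decomposition).** *If $x$ is accepted and $A\subseteq N$ meets every target, then $A\cup A_0$ is feasible.*

**Proof.** We first show that $A\cap X_{f,s}$ meets at least $q=q_{f,s}$ blocks of $f$, for all $1\le s\le b_f$. Let $m=x(X_{f,s})$, so that $m\ge\theta$. Then $q-1<2m$ and $q\le2m+m/\theta\le6Tm$. Choose $\tau$ with $x(X_{f,s}\cap N^\tau)\ge m/T$.

Suppose that $A\cap X_{f,s}$ meets fewer than $q$ blocks, and delete these blocks from $X_{f,s}\cap N^\tau$. By (6), the remaining set has $x$-value at least

$$\frac mT-2m\theta=\frac m{2T}\ge\frac q{12T^2}.$$

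It is thus a target that $A$ misses, a contradiction.

Next we show, by downward induction on the type, that

$$y_f(A\cup A_0)\le d_f-\max_{i\in A}r^f_i. \tag{9}$$

We have $u_l(A\cup A_0)\ge b_l+\max_{i\in A}r^l_i$ for every line $l$. Together with the induction hypothesis, this gives

$$y_f(A\cup A_0)\le\Big(h_f+\sum_{g\to f}d_g-\sum_B\max_{i\in A\cap B}v^f_i\Big)^+,$$

where $B$ runs over the blocks of $f$. The last sum equals $\sum_{s\ge1}n_s$, where $n_s$ is the number of blocks that contain some $i\in A$ with $v^f_i\ge s$.

Let $M=(\max_{i\in A}v^f_i-b_f)^+$. Then $n_s\ge q_{f,s}$ for $s\le b_f$, and $n_s\ge1$ for $b_f<s\le b_f+M$. The sum is therefore at least $Q_f+M$. Hence

$$y_f(A\cup A_0)\le(d_f-M)^+=d_f-\min(M,d_f),$$

which is (9). Since $d_e=0$ on all tracks, the lemma follows. □

### 4.2. Counting traces

Neither consistency nor treewidth has been used so far. In this subsection, $\mathcal P$ is a consistent family of $m$ paths in a graph of treewidth at most $k$. Some vertices are *marked*, including all ends of the paths. The marked vertices cut the paths into *pieces*. The *trace* of a piece is the set of paths in $\mathcal P$ that contain it. We show that the number of different traces is linear in $m$.

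A *junction* is a vertex that is an end of a path, or has degree at least three in the union of the paths. The junctions cut this union into *chains*. A path that contains one edge of a chain contains the whole chain. The first lemma is a variant of a result of Krauthgamer and Zondiner [13] on shortest paths. We include a proof for consistent families.

**Lemma 4.3.** *There are $O(k^4m)$ junctions and $O(k^5m)$ chains.*

**Proof.** Take a rooted tree decomposition of width at most $k$ in which each node has at most two children. For each end of a path, choose a node whose bag contains it. Let $M$ be the closure of these nodes under lowest common ancestors, so that $|M|\le4m$. Deleting $M$ leaves at most $2|M|+1$ components, each adjacent to at most two nodes of $M$.

Let $B$ be the union of the bags of $M$, and cut the paths at $B$ into *segments*. The inner vertices of a segment occur only in the bags of one component. If there are inner vertices, then both ends of the segment lie in bags of the nodes of $M$ adjacent to this component. By consistency, a segment is determined by its ends. Each component thus has at most $\binom{2k+2}2$ segments.

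A junction outside $B$ is an inner vertex of two segments that do not use the same pair of edges there. These segments belong to the same component. Their intersection is a path, possibly a single vertex, and the junction is an end of it. So each component accounts for $O(k^4)$ junctions. Since $|B|\le4m(k+1)$, the first bound follows.

Each chain is a subpath of a member of $\mathcal P$, so by consistency no two chains have the same ends. The junctions and chains therefore form a simple minor of the graph. A simple graph of treewidth at most $k$ has at most $k$ times as many edges as vertices, which gives the second bound. □

This does not yet bound the number of traces, because a piece may pass many junctions. The next lemma deals with such pieces.

**Lemma 4.4.** *If the graph has $n$ vertices, then there are $O(k^4n+k^2m)$ different pieces with an inner vertex.*

**Proof.** We consider only such pieces, and write $I(f)$ for the path formed by the inner vertices of $f$. Take a rooted tree decomposition of width at most $k$ with at most $n$ nodes. A path *visits* a node if it meets its bag. The nodes that it visits form a subtree, whose highest node is the *top* of the path.

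A *run* is a non-empty subpath of a member of $\mathcal P$ that has no marked vertex. For any $P\in\mathcal P$, a run meets $I(f)$ for at most one piece $f$ of $P$. Otherwise, by consistency, it would contain a marked vertex of $P$.

For a node $\alpha$ and a node $\nu$ on the path from $\alpha$ to the root, let $\mu(\alpha,\nu)$ be the maximum number of vertex-disjoint runs that visit both $\alpha$ and $\nu$. This number is at most $k+1$, and it does not increase as $\nu$ moves up. Call $\nu\ne\alpha$ a *drop* for $\alpha$ if the value at $\nu$ is smaller than at the preceding node. There are at most $k+1$ drops for $\alpha$.

A triple of vertices $(p^-,p^0,p^+)$ *locates* a piece $f$ if, on some path of $\mathcal P$ containing $f$, the vertex $p^0$ lies in $I(f)$, while $p^-$ and $p^+$ lie outside $I(f)$ on opposite sides. By consistency, $p^-$ and $p^+$ determine the subpath between them. So a triple locates at most one piece. We call a triple *special* in two cases:

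(i) $p^0$ lies in the bag of a node, and $p^-$ and $p^+$ lie in the bag of its parent;

(ii) $p^-$ lies in the bag of a node, $p^0$ lies in the bag of its parent $\alpha$, and $p^+$ lies in the bag of a drop for $\alpha$.

There are $O(k^4n)$ special triples. It remains to show that they locate all but $O(k^2)$ pieces of each $P\in\mathcal P$.

Let $\omega$ be the top of $P$, and let $p$ be a vertex of $P$ in its bag. At most one piece of $P$ has $p$ as an inner vertex. It thus suffices to fix an end $u$ of $P$ and to consider the pieces between $u$ and $p$. Choose a node $\sigma$ whose bag contains $u$. We call the tree path from $\sigma$ up to $\omega$ the *spine*.

For a piece $f$ between $u$ and $p$, let $P^-$ be the part of $P$ from $u$ to the first vertex of $f$. Let $P^+$ be the part from the last vertex of $f$ to $p$. Both parts are disjoint from $I(f)$ and adjacent to it, so each visits a node that $I(f)$ visits. Moreover, $P^-$ visits $\sigma$ and $P^+$ visits $\omega$. In particular, $P^+$ visits every node from the top $\gamma$ of $I(f)$ up to $\omega$.

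Suppose first that $I(f)$ visits no node of the spine. Then $\gamma\neq\omega$, and $\sigma$ is not in the subtree rooted at $\gamma$. Hence both $P^-$ and $P^+$ visit the parent of $\gamma$, and a triple of kind (i) locates $f$.

Otherwise, let $\alpha$ be the lowest node of the spine that $I(f)$ visits. Then $\gamma$ is also on the spine. At most $k+1$ pieces have $\alpha=\sigma$, since the paths $I(f)$ are disjoint. For the other pieces, let $\alpha'$ be the child of $\alpha$ on the spine. The path $I(f)$ visits no node in the subtree rooted at $\alpha'$, and therefore $P^-$ visits $\alpha'$. If $\mu(\alpha,\gamma)>\mu(\alpha,\omega)$, then $P^+$ visits a drop for $\alpha$, and a triple of kind (ii) locates $f$.

We are left with the pieces for which $\mu(\alpha,\gamma)=\mu(\alpha,\omega)=j$, for some $1\le j\le k+1$. Fix $j$, and let $\alpha_0$ be the lowest of the nodes $\alpha$ of these pieces. Take $j$ disjoint runs that visit $\alpha_0$ and $\omega$. For each of the pieces $f$, these runs visit its nodes $\alpha$ and $\gamma$. The path $I(f)$ is also a run that visits $\alpha$ and $\gamma$. Since $\mu(\alpha,\gamma)=j$, it must meet one of the $j$ runs. Each run meets $I(f)$ for at most one piece of $P$, so there are at most $j$ such pieces. Summing over $j$ gives $O(k^2)$. □

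**Theorem 4.5 (Linear Trace Bound).** *The pieces of a consistent family of $m$ paths in a graph of treewidth at most $k$ have $O(k^9m)$ different traces.*

**Proof.** A piece without an inner junction lies in a chain, and its trace is the set of paths that contain this chain. By Lemma 4.3, this gives $O(k^5m)$ traces.

To count the other pieces, take the union of the paths. Keep the junctions and the first and last marked vertex of each chain, and suppress all other vertices. This gives a minor with $n=O(k^5m)$ vertices, in which the paths are still consistent.

Consider a piece with an inner junction. Each of its ends is a junction, or is the marked vertex of a chain that is nearest to one end of that chain. So both ends are kept, as is the inner junction. Different pieces remain different, since a piece is determined by its ends. Lemma 4.4 bounds their number by $O(k^9m)$. □

### 4.3. Hitting the targets

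From now on the pool is consistent and $G$ has treewidth at most $k$. Fix a type $\tau$. We work with sets $C$ of *copies* of configurations in $N^\tau$. A copy inherits the cost, the vector entries and the memberships of its configuration.

A *pattern* is a subset of $C$ together with a linear order and a partition into blocks. It *fits* a type edge $f$ if the subset is $C\cap N(f)$, the partition is induced by the blocks of $f$, and $v^f$ is non-increasing along the order. In that case every $X_{f,s}\cap C$ is an initial segment of the pattern.

**Lemma 4.6.** *There is a power of two $K\ge2$, with $K=O(Tk^9)$, for which the following holds. For every set $C$ of copies, one can compute in polynomial time at most $K|C|$ patterns such that every $f$ with $C\cap N(f)\neq\emptyset$ is fitted by one of them.*

**Proof.** Let $\mathcal P$ be the family of lines with a copy in $C$. It is consistent, and $|\mathcal P|\le|C|$. Call $f$ *active* if $C\cap N(f)\ne\emptyset$. Active edges have type at most $\tau$. Those of type $t$ are the pieces of $\mathcal P$ when the stations of type at least $t$ are marked. By Theorem 4.5, they have $O(k^9|C|)$ traces.

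Call an active edge *basic* if it has type $\tau$ or has at least two active parents. To a basic edge $f$ we assign the pattern obtained by sorting according to $v^f$, with ties broken by a fixed numbering of the copies.

If $f$ has type $\tau$, then its blocks within $C$ correspond to lines $l$, on which $v^f$ equals $r^l$. The pattern thus depends only on the trace of $f$.

If $f$ is basic of type $t<\tau$, then the pattern depends only on the set of active parents of $f$. We claim that, for a given $t$ and a given trace, there are at most two such sets. By consistency, the intersection of the lines in the trace is a path. Cut this path at the stations of type greater than $t$. Then $R(f)$ lies in one part $J$. The active parents of $f$ are the edges of type $t+1$ that contain $J$ and lie along a line of the trace. They are thus determined by the trace and $J$. If both ends of $J$ had type greater than $t$, there would be only one active parent. So $J$ is the first or the last part, which proves the claim.

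Altogether, the basic edges receive $O(Tk^9|C|)$ patterns.

An active edge $f$ that is not basic has exactly one active parent $g$. Then $C\cap N(f)=C\cap N(g)$ is a single block of $f$. On this block $v^f=r^g$, which is a non-decreasing function of $v^g$. Hence the order assigned to $g$, with the trivial partition, fits $f$. By induction this order belongs to a basic edge. The number of patterns therefore at most doubles. □

We now thin out a set of copies in rounds. Let $z_0$ be the smallest power of two with $z_0\ge2^{10}\log_2K$. For a power of two $z\ge z_0$, let $\delta_z$ be the smallest power of two with $\delta_z^2\ge4\log_2(Kz)/z$. Then

$$\delta_z\le\tfrac14\qquad\text{and}\qquad\delta_z\le4\sqrt{\log_2(Kz)/z}.$$

The sum of $\delta_z$ over all powers of two $z\ge z_0$ is thus bounded by an absolute constant.

**Lemma 4.7 (Halving).** *Let $z\ge z_0$ be a power of two, and let $C$ be a set of copies. One can compute in polynomial time sets $C',F\subseteq C$ with*

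$$w(C')+z^2w(F)\le\big(\tfrac12+\delta_z+z^{-2}\big)\,w(C),$$

*such that every target $X$ of order $q$ with $|X\cap C|\ge zq$ meets $F$ or satisfies $|X\cap C'|\ge zq/2$.*

**Proof.** Consider a non-empty subset $C^*\subseteq C$, with its patterns from Lemma 4.6. A *test* of order $q$ for $C^*$ consists of one of these patterns, an initial segment of it, and fewer than $q$ *deleted* blocks that meet the segment. We require that the set $W$ of the remaining copies in the segment has size $zq$ and contains the last copy of the segment.

To count the tests of a pattern, scan the segment from its beginning. Write a 1 for each copy in $W$, and a 0 at the first copy of each deleted block. Then append zeros until the word has length $zq+q$. This word determines the test. A pattern therefore has at most

$$\binom{zq+q}{q}\le\big(\mathrm e(z+1)\big)^q\le z^{2q}$$

tests of order $q$.

Give each test of order $q$ the weight $(Kz)^{-8q}$. The *load* of a copy in $C^*$ is the total weight of the tests for $C^*$ whose set $W$ contains it. Since $zq\le z^q$, the loads add up to at most

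$$K|C^*|\sum_{q\ge1}zq\cdot z^{2q}(Kz)^{-8q}\le|C^*|\sum_{q\ge1}z^{-5q}\le|C^*|z^{-4}.$$

Number the copies in $C$ from last to first, each time removing a copy of minimum load from the remaining set. Then copy $j$ has load at most $z^{-4}$ in the set $C_{\le j}$ of the first $j$ copies.

Let $\pi=\frac12+\delta_z$ and $\rho=(1-\pi)/\pi<1$. For $C'\subseteq C$, define

$$\Phi_j=\sum\rho^{\,|W\cap C'|-|W|/2},$$

where the sum runs over the tests for $C_{\le j}$ with $j\in W$. Suppose that each copy is put in $C'$ independently with probability $\pi$. The term of a test of order $q$ then has expectation

$$\rho^{-zq/2}\big(2(1-\pi)\big)^{zq}=(1-4\delta_z^2)^{zq/2}\le\exp(-2\delta_z^2zq)\le(Kz)^{-8q}.$$

Thus $\mathbb E\,\Phi_j\le z^{-4}$, and the quantity

$$\Psi=w(C')+z^2\sum_jw_j\Phi_j$$

has expectation at most $(\frac12+\delta_z+z^{-2})w(C)$. Choose $C'$ so that $\Psi$ does not exceed its expectation, and let $F=\{j:\Phi_j\ge1\}$. This gives the bound on the costs.

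Now let $X$ be a target of order $q$, defined at the edge $f$, with $|X\cap C|\ge zq$. Let $j$ be the $zq$-th copy of $X\cap C$ in our numbering, and let $W=X\cap C_{\le j}$. Take a pattern of $C_{\le j}$ that fits $f$. Then $W$ is an initial segment of this pattern with fewer than $q$ blocks deleted. Shorten the segment so that it ends in $W$, and disregard the deleted blocks that it no longer meets. The result is a test with set $W$, and $j\in W$. If $|X\cap C'|<zq/2$, then the term of this test exceeds 1, and so $j\in X\cap F$.

It remains to carry this out in polynomial time, although the number of tests may be exponential. Fix a pattern, an initial segment and a copy $j$ in this segment. For each block $B$, restricted to the segment, put $\epsilon_B=0$ if $B$ contains $j$ or the last copy of the segment, and $\epsilon_B=1$ otherwise. Consider the polynomial

$$\prod_B\big(\epsilon_B\,\xi+\varphi_B\,\eta^{|B|}\big)$$

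in the variables $\xi$ and $\eta$, where the product is over the non-empty restricted blocks. Add the coefficients of $\xi^i\eta^{zq}$ for $0\le i<q$.

If all $\varphi_B=1$, this sum counts the corresponding tests of order $q$ with $j\in W$. This gives the loads. If $\varphi_B$ is the expectation of $\rho^{|B\cap C'|}$, given the decisions for some of the copies, then the sum is the conditional expectation of $\sum\rho^{|W\cap C'|}$ over the same tests. Only $q\le|C|$ matters, and all numbers are rationals of polynomial size. Hence $C'$ can be found by deciding on the copies one at a time, never increasing the conditional expectation of $\Psi$. □

**Lemma 4.8.** *One can compute in polynomial time a set $A^\tau\subseteq N^\tau$ that meets every target of type $\tau$ and has cost $O(T^2\log K)\sum_{i\in N^\tau}w_ix_i$.*

**Proof.** Write $\Lambda=T^2\sum_{i\in N^\tau}w_ix_i$. Let $Z$ be the smallest power of two with $Z\ge\max(|N|,z_0)$. Let $C_Z$ contain $\lfloor24T^2Zx_i\rfloor$ copies of each $i\in N^\tau$. Then $w(C_Z)\le24Z\Lambda$. By (8), every target of order $q$ contains at least $2Zq-|N|\ge Zq$ of these copies.

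For $z=Z,Z/2,\dots,2z_0$, apply Lemma 4.7 to $C_z$, and call the resulting sets $C_{z/2}$ and $F_z$. By induction, every target meets some $F_z$ or meets $C_{z_0}$. Let $A^\tau$ consist of the configurations with a copy in one of these sets.

The product of the factors $1+2\delta_z+2z^{-2}$ is bounded by an absolute constant. Hence $w(C_z)=O(z\Lambda)$ and $w(F_z)\le z^{-2}w(C_z)=O(\Lambda/z)$. The total cost is $O(z_0\Lambda)=O(\Lambda\log K)$. □

### 4.4. The approximation guarantee

We can now combine the preceding lemmas.

**Theorem 4.9.** *Consider MLPP with $T$ types and a consistent pool, on a track graph of treewidth at most $k$. Then*

$$\mathrm{OPT}\le O\big(T^2\log(2Tk)\big)\,z_{\mathrm{NC}} .$$

*Moreover, a feasible plan of cost $O(T^2\log(2Tk))\,\mathrm{OPT}$ can be found deterministically in polynomial time. The implied constants and the degree of the polynomial are absolute.*

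**Proof.** Let $x$ be an accepted point. By Lemma 4.2, the set $A_0\cup A^1\cup\dots\cup A^T$ is feasible. The sets $N^\tau$ are disjoint, so by (4) and Lemma 4.8 its cost is $O(T^2\log(2Tk))\,w\cdot x$. By Lemma 4.1, every point that satisfies all nested cover inequalities is accepted. This proves the first statement.

For the second statement we need an accepted point with $w\cdot x\le\mathrm{OPT}$. For an integer $\beta$, consider the polytope of all $x\in[0,1]^N$ that satisfy $w\cdot x\le\beta$ and the nested cover inequalities. These inequalities have polynomial encoding length.

We run the ellipsoid method [11] to test whether this polytope is empty. At a query point we first check the bounds and the cost constraint. If they hold, we either accept the point and stop, or return the inequality of Lemma 4.1. Until a point is accepted, these are the answers of a correct separation oracle. So in polynomial time we either find an accepted point of cost at most $\beta$, or learn that the polytope is empty. In the latter case $\mathrm{OPT}>\beta$, by Lemma 3.2.

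Bisection between $-1$ and $w(N)$ gives an integer $\beta$ for which a point is accepted, while the polytope for $\beta-1$ is empty. Then $\beta\le\mathrm{OPT}$.

Tree decompositions occur only in the analysis, and the algorithm uses $k$ only to set $K$. For any value of $K$ it runs in polynomial time and returns a feasible plan. We can therefore try $k=1,\dots,|V|$ and keep the cheapest plan. □

**Corollary 4.10.** *On trees, MLPP with an arbitrary pool has a polynomial-time $O(T^2\log 2T)$-approximation algorithm.*

**Proof.** A tree has treewidth one, and every pool on it is consistent. □

## 5. Limits of approximation

In this section we compare Theorem 4.9 with lower bounds, which follow by short reductions from three known results.

(a) Given a finite set of rational points in the plane, it is NP-hard to approximate the minimum number of straight lines covering them within any constant factor. This is proved in the recent preprint [16].

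(b) Set cover on $n$ elements, where any two sets share at most one element, has no polynomial-time $o(\log n)$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{O(\log\log n)})$ [14].

(c) Set cover on $n$ elements is NP-hard to approximate within $(1-\varepsilon)\ln n$, for every $\varepsilon>0$ [8].

In the single-type instances below, each line has one configuration, with capacity and cost 1. Demands that are not mentioned are zero. A single-type instance is also an instance for every larger $T$.

**Lemma 5.1.** *MLPP with one type and a consistent pool on a planar network is NP-hard to approximate within any constant factor.*

**Proof.** Take an instance of (a) with at least two points. It suffices to consider the straight lines through at least two of them. After a shear, none of these lines is vertical. Restrict them to a vertical strip that contains all given points and all crossings in its interior. This gives a plane graph whose vertices are the given points, the crossings and the ends of the lines.

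Replace each given point $p$ by a track $p^-p^+$ with demand 1. Attach the edges on the left of $p$ to $p^-$, and those on the right to $p^+$. The graph remains planar, and each straight line becomes a train line. Two train lines are disjoint, or meet in a single station or a single track. So the pool is consistent. The feasible plans are exactly the covers of the points. □

**Theorem 5.2 (Dichotomy).** *Assume that $\mathrm P\ne\mathrm{NP}$. Fix $T\ge1$ and a minor-closed class $\mathcal G$ of graphs. Then MLPP with $T$ types and consistent pools on networks in $\mathcal G$ has a polynomial-time constant-factor approximation algorithm if and only if $\mathcal G$ has bounded treewidth.*

**Proof.** Sufficiency is Theorem 4.9. By Robertson and Seymour [15], a minor-closed class of unbounded treewidth contains all planar graphs. Necessity thus follows from Lemma 5.1. □

The logarithmic dependence on the treewidth cannot be improved.

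**Proposition 5.3.** *Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm has ratio $o(\log k)$ on all single-type instances with a consistent pool, where $k$ is the treewidth of the network.*

**Proof.** Take an instance of (b). For each element $u$, create a track $u^-u^+$ with demand 1. For each set $\{u_1<\dots<u_j\}$, create the line $u_1^-u_1^+u_2^-u_2^+\cdots u_j^-u_j^+$, adding the connecting tracks. Two lines are disjoint or meet in a single track, so the pool is consistent. The feasible plans are the set covers, and $k<2n$. □

Finally, neither consistency nor the nesting of the halting patterns can be dropped. To state this, we allow each type to have an arbitrary set of halting stations. Passengers still move forward along their routes, and may change trains wherever both lines halt.

**Proposition 5.4.** *It is NP-hard to obtain any constant approximation ratio in each of the following cases:*

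(i) *one type, treewidth two, and a pool that need not be consistent;*

(ii) *a network that is a path, and four types whose halting sets need not be nested.*

**Proof.** We reduce from (c), with elements $1,\dots,n$ and sets $S_1,\dots,S_m$.

For (i), take stations $0,\dots,n$. Join $u-1$ and $u$ by a track with demand 1, and also by a bypass through a new station. The line of $S_j$ runs from $0$ to $n$, and takes the direct track from $u-1$ to $u$ exactly when $u\in S_j$. The feasible plans are the set covers.

For (ii), take a path with the stations

$$o_1,a_1,b_1,\ \dots,\ o_m,a_m,b_m,\ a'_1,b'_1,d_1,\ \dots,\ a'_n,b'_n,d_n$$

in this order. Type A halts at the stations $a_j$ and $a'_u$, and type B at the stations $b_j$ and $b'_u$. Types C and D have the halts of A and B, respectively, together with all $o_j$ and $d_u$. One passenger travels from $o_j$ to $d_u$ whenever $u\in S_j$.

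The pool has an A-line from $a_1$ to $a'_n$ and a B-line from $b_1$ to $b'_n$. It has C-lines from each $o_j$ to $a_j$ and from each $a'_u$ to $d_u$, and D-lines from each $o_j$ to $b_j$ and from each $b'_u$ to $d_u$. All lines are free and can carry all passengers, with two exceptions. The D-line at $o_j$ costs 1. The capacity of the C-line to $d_u$ is one less than the number of sets that contain $u$.

Every passenger has two possible journeys, using the types C, A, C or the types D, B, D. For each $u$, at least one passenger to $d_u$ must take the second journey, and one suffices. Hence, with the free lines selected, a plan is feasible exactly when its D-lines at the stations $o_j$ correspond to a set cover. □

## 6. Summary and conclusions

For a fixed number of nested train types and a consistent pool, the approximability of cost-optimal line planning is governed by the treewidth of the network. The ratio $O(T^2\log(2Tk))$ does not depend on the number of stations, the size of the pool, the demands or the available capacities. Under the complexity assumptions of Section 5, its dependence on $k$ is optimal, and among minor-closed classes a constant ratio is possible only for bounded treewidth.

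The analysis also identifies cutting planes for this problem. Cuts from single capacity-subset rows leave an unbounded gap on a star, whereas the nested cover inequalities certify the ratio of the algorithm. One pass over the type graph either finds a violated inequality or shows that the current point can be rounded.

The constants in our analysis are large, and we have not tested the inequalities computationally. We also do not know whether the factor $T^2$ can be reduced.
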